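# A Short Proof of Multivariate Interpolation for Polynomial Structured Dynamical Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the interpolation theorem of Goyal, Pontes Duff, and Benner for structured dynamical systems with polynomial nonlinearities. The theorem says that a Petrov–Galerkin reduced model matches the leading multivariate transfer functions at given points, if the projection spaces contain certain vectors and the full and reduced linear parts are invertible at these points. We read off all six interpolation conditions from one formula for the error. This needs neither symmetric tensors nor two of the three families of vectors originally prescribed for the left space. With these hypotheses restored, equal left and right points, and differentiable data, a factorization of the error gives the Hermite conditions without computing any derivative. The parametric and tangential versions follow in the same way, after correcting a missing transpose on which their derivative conditions depend.

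## 1 Introduction

Model order reduction (MOR) replaces a large dynamical system by a small one with similar input-output behavior. Interpolatory methods choose the reduced-order model (ROM) so that its transfer functions agree with the original ones at selected frequencies. A ROM obtained by projection also inherits second-order, delay, or fractional structure.

For linear structured systems, this theory is due to Beattie and Gugercin [2]. Benner, Gugercin, and Werner treated bilinear, parametric bilinear, and quadratic-bilinear structured systems [4, 5, 6], and Benner and Goyal treated first-order polynomial systems [3]. Goyal, Pontes Duff, and Benner combined a structured linear part with nonlinearities of any degree. Their main result [9, Thm. 1] is the subject of this paper.

The earlier proofs reconstruct the vectors that span the projection spaces from their reduced counterparts. The proof in [9] writes out one nonlinear condition and otherwise follows [3, Thm. 3.1]. That argument quotes the linear case, reconstructs the nonlinear right vectors, and then reconstructs the nonlinear left vectors through a second matricization of the reduced tensors. In [4, Thms. 1–3], oblique projectors shorten the reconstruction, with separate arguments for right, left, and mixed conditions. For one-sided reduction of quadratic-bilinear systems, Gao, Lee, and Zikanov [8, Thm. 2] check that the coordinates of each vector solve the reduced equations.

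We work with the error instead. The reduced transfer functions are the original ones with the inverse of the linear part replaced by an approximation. After treating the input matrix as a coefficient of degree zero, one subtraction gives all six conditions. No nonlinear vector is reconstructed, and no interpolation result is quoted.

The linear algebra behind this is classical. Identity (6) below restates the projector property used in [1, 2, 4]. Identity (10) is the primal-dual residual formula for linear systems, see [10, 7]; its projector form yields linear Hermite interpolation in [1]. Residuals have also been used to bound errors for quadratic-bilinear systems [11]. Our contribution is the direct derivation of the polynomial theorems from these identities.

Section 2 fixes the setting. Section 3 proves the main theorem and its Hermite version, and Section 4 covers parameters and frequency-dependent input and output matrices. Section 5 concludes. The appendices treat systems with several inputs and outputs, and the missing transpose.

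Our notation is as follows:

- $X^{\otimes k}$ is the $k$-fold Kronecker power of $X$. An empty Kronecker product equals $1$.
- $I_n$ is the identity matrix, with columns $e_1,\dots,e_n$.
- Ranges are taken over $\mathbb C$, and $^\top$ is transposition without conjugation.

## 2 Problem Setting and Projection

### 2.1 Problem setting

As in [9], we consider systems

$$
(\mathcal Lx)(t)=Bu(t)+\sum_{\eta=1}^{d-1}N_\eta\big(u(t)\otimes x(t)^{\otimes\eta}\big)+\sum_{\xi=2}^{d}H_\xi\,x(t)^{\otimes\xi},\qquad y(t)=Cx(t),
\tag{1}
$$

with state $x(t)\in\mathbb R^n$ and zero initial conditions. In the frequency domain, the linear operator $\mathcal L$ is an $n\times n$ matrix function $\mathcal K(s)$, for example $sE-A-e^{-\tau s}A_\tau$. Outside Appendix A, the system is single-input single-output (SISO).

We call $T\in\{B,N_\eta,H_\xi\}$ a *coefficient*, of *degree* $k=0,\eta,\xi$, respectively. Thus $T$ is an $n\times n^k$ matrix. With $R(s):=\mathcal K(s)^{-1}$, put

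$$
F_T(s_1,\dots,s_{k+1}):=C\,R(s_{k+1})\,T\big(R(s_k)B\otimes\cdots\otimes R(s_1)B\big).
\tag{2}
$$

The multivariate transfer functions of [9] are $F_{\mathrm L}=F_B$, $F_{\mathrm N}^{(\eta)}=F_{N_\eta}$, and $F_{\mathrm H}^{(\xi)}=F_{H_\xi}$.

Given $V,W\in\mathbb C^{n\times r}$, the ROM has the data

$$
\widehat{\mathcal K}(s)=W^\top\mathcal K(s)V,\qquad \widehat C=CV,\qquad \widehat T=W^\top T\,V^{\otimes k}.
\tag{3}
$$

In particular, $\widehat B=W^\top B$. Its transfer functions $\widehat F_T$ are defined by (2) with these data.

### 2.2 Two identities for the projection

Wherever $\mathcal K(s)$ and $\widehat{\mathcal K}(s)$ are invertible, set

$$
\widetilde R(s):=V\widehat{\mathcal K}(s)^{-1}W^\top,\qquad \Delta(s):=R(s)-\widetilde R(s).
\tag{4}
$$

Inserting (3) into the definition of $\widehat F_T$ and using $V^{\otimes k}(a_k\otimes\cdots\otimes a_1)=Va_k\otimes\cdots\otimes Va_1$ gives

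$$
\widehat F_T(s_1,\dots,s_{k+1})=C\,\widetilde R(s_{k+1})\,T\big(\widetilde R(s_k)B\otimes\cdots\otimes\widetilde R(s_1)B\big).
\tag{5}
$$

Moreover, $\widetilde R\mathcal KV=V\widehat{\mathcal K}^{-1}\widehat{\mathcal K}=V$ and $W^\top\mathcal K\widetilde R=\widehat{\mathcal K}\widehat{\mathcal K}^{-1}W^\top=W^\top$. Hence

$$
\Delta(s)\,\mathcal K(s)V=0,\qquad W^\top\mathcal K(s)\,\Delta(s)=0.
\tag{6}
$$

## 3 Error Formulas and Interpolation-Based MOR

### 3.1 Interpolation of values

For a pair of points $(\sigma,\mu)$ and a coefficient $T$ of degree $k$, define

$$
v:=R(\sigma)B,\qquad v_T:=R(\sigma)\,T\,v^{\otimes k},\qquad w:=R(\mu)^\top C^\top .
\tag{7}
$$

Note that $v_B=v$. As $(\sigma,\mu)$ runs through the interpolation pairs, the vectors $v_B$, $v_{N_\eta}$, $v_{H_\xi}$, and $w$ span the spaces called $\mathcal V_{\mathrm L}$, $\mathcal V_{\mathrm N}$, $\mathcal V_{\mathrm H}$, and $\mathcal W_{\mathrm L}$ in [9, Thm. 1]. The hypotheses of that theorem therefore imply those below, and the conclusions are the same.

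**Theorem 1.** *Consider a SISO system (1) and its ROM (3). Let $\mathcal K$ and $\widehat{\mathcal K}$ be invertible at $\sigma_i$ and $\mu_i$, $i=1,\dots,\tilde r$. Suppose that, for each pair $(\sigma,\mu)=(\sigma_i,\mu_i)$,*

$$
v_T\in\operatorname{range}(V)\ \text{ for every coefficient }T,\qquad w\in\operatorname{range}(W).
$$

*Then, for all $i,\eta,\xi$ and for both $s=\sigma_i$ and $s=\mu_i$,*

$$
\begin{aligned}
F_{\mathrm L}(s)&=\widehat F_{\mathrm L}(s),\\
F_{\mathrm N}^{(\eta)}(\sigma_i,\dots,\sigma_i,s)&=\widehat F_{\mathrm N}^{(\eta)}(\sigma_i,\dots,\sigma_i,s),\\
F_{\mathrm H}^{(\xi)}(\sigma_i,\dots,\sigma_i,s)&=\widehat F_{\mathrm H}^{(\xi)}(\sigma_i,\dots,\sigma_i,s).
\end{aligned}
$$

*Proof.* Fix a pair $(\sigma,\mu)$. By (6), $\Delta(\sigma)B=\Delta(\sigma)\mathcal K(\sigma)v=0$, so $\widetilde R(\sigma)B=v$. Subtracting (5) from (2) therefore gives, for every coefficient $T$,

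$$
(F_T-\widehat F_T)(\sigma,\dots,\sigma,s)=C\,\Delta(s)\,Tv^{\otimes k}=w^\top\mathcal K(\mu)\,\Delta(s)\,\mathcal K(\sigma)\,v_T .
\tag{8}
$$

By (6), this vanishes at $s=\sigma$ because $v_T\in\operatorname{range}(V)$, and at $s=\mu$ because $w\in\operatorname{range}(W)$. ∎

**Remark 1.** In [9, Thm. 1], the tensors are also assumed symmetric, and $\operatorname{range}(W)$ must contain two further spaces $\mathcal W_{\mathrm N}$ and $\mathcal W_{\mathrm H}$. Neither assumption was used. Thus only $\tilde r$ left vectors are prescribed, instead of $(2d-1)\tilde r$. For bilinear systems, this saving is contained in [4, Thm. 3].

### 3.2 Hermite interpolation

The omitted hypotheses serve to match derivatives. A coefficient $T$ of degree $k\ge1$ is *symmetric* if $T(a_k\otimes\cdots\otimes a_1)$ does not depend on the order of the vectors $a_j$. Define $w_T$ by

$$
w_T^\top\,\mathcal K(\sigma)=w^\top T\big(v^{\otimes(k-1)}\otimes I_n\big).
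\tag{9}
$$

These are the vectors that span $\mathcal W_{\mathrm N}$ and $\mathcal W_{\mathrm H}$ in [9, Thm. 1]. Indeed, the mode-2 matricization $T_{(2)}$ is the rearrangement of $T$ for which $a^\top T_{(2)}(z\otimes b)=b^\top T(z\otimes a)$ for all $a,b\in\mathbb C^n$ and $z\in\mathbb C^{n^{k-1}}$. So (9) says that $w_T=\mathcal K(\sigma)^{-\top}T_{(2)}(v^{\otimes(k-1)}\otimes w)$, and the next statement contains [9, Thm. 2].

**Theorem 2.** *In addition to the hypotheses of Theorem 1, let $\mu_i=\sigma_i$ and let $\mathcal K$ be differentiable at $\sigma_i$. Suppose that every coefficient $T$ of positive degree is symmetric and satisfies $w_T\in\operatorname{range}(W)$ for each $i$. Then, for every coefficient $T$, of degree $k\ge0$,*

$$
\frac{\partial F_T}{\partial s_j}(\sigma_i,\dots,\sigma_i)=\frac{\partial\widehat F_T}{\partial s_j}(\sigma_i,\dots,\sigma_i),\qquad j=1,\dots,k+1 .
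$$

*Proof.* For any row $h$, column $g$, and vectors $v_*\in\operatorname{range}(V)$, $w_*\in\operatorname{range}(W)$, identity (6) gives

$$
h\,\Delta(s)\,g=\big(h-w_*^\top\mathcal K(s)\big)\,\Delta(s)\,\big(g-\mathcal K(s)v_*\big).
\tag{10}
$$

Fix $\sigma=\sigma_i$. By continuity, $R_j:=R(s_j)$ and $\widetilde R_j:=\widetilde R(s_j)$ exist for $s_j$ near $\sigma$. Passing from (2) to (5) one factor at a time yields

$$
F_T-\widehat F_T=\sum_{j=1}^{k+1}h_j\,\Delta(s_j)\,g_j,
\tag{11}
$$

where $h_{k+1}=C$, $g_{k+1}=T(R_kB\otimes\cdots\otimes R_1B)$, and, for $j\le k$,

$$
h_j=C\widetilde R_{k+1}T\big(\widetilde R_kB\otimes\cdots\otimes\widetilde R_{j+1}B\otimes I_n\otimes R_{j-1}B\otimes\cdots\otimes R_1B\big),\qquad g_j=B .
$$

By (6), $\widetilde R(\sigma)B=v$ and $C\widetilde R(\sigma)=w^\top$. Using symmetry and (9), we find at the point $(\sigma,\dots,\sigma)$ that

$$
h_j=w_*^\top\mathcal K(\sigma),\quad g_j=\mathcal K(\sigma)v_*,\qquad\text{where}\quad
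(w_*,v_*)=\begin{cases}(w_T,v),&j\le k,\\ (w,v_T),&j=k+1.\end{cases}
$$

Apply (10) to each term of (11) with these constant vectors. The term becomes a product of three factors that are differentiable at $(\sigma,\dots,\sigma)$, and both outer factors vanish there. Hence all its first derivatives vanish there. ∎

## 4 Extension to Parametric and Frequency-Dependent Data

### 4.1 Parametric case

Now let $\mathcal K$, $C$, and the coefficients depend on a parameter vector $p$, with $V$ and $W$ constant. Formulas (2) and (3) are read for each $p$. For a triple $(\sigma_i,\mu_i,p_i)$, the vectors (7) and (9) are formed from the system frozen at $p=p_i$.

**Theorem 3.** *Fix an index $i$.*

*(a) If the system frozen at $p_i$ satisfies the hypotheses of Theorem 1 for the pair $(\sigma_i,\mu_i)$, then, for every coefficient $T$,*

$$
F_T(\sigma_i,\dots,\sigma_i,s,p_i)=\widehat F_T(\sigma_i,\dots,\sigma_i,s,p_i),\qquad s\in\{\sigma_i,\mu_i\}.
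$$

*(b) Suppose that it also satisfies the hypotheses of Theorem 2 for this pair. Let $\mathcal K$ be differentiable at $(\sigma_i,p_i)$, and let $C$ and the coefficients be differentiable at $p_i$. Then all first derivatives of $F_T$ and $\widehat F_T$, in the frequencies and in $p$, agree at $(\sigma_i,\dots,\sigma_i,p_i)$.*

*Proof.* Part (a) is Theorem 1 for the frozen system. For (b), identities (10) and (11) hold for all frequencies near $\sigma_i$ and all $p$ near $p_i$. Take the constant vectors $w_*,v_*$ of the frozen system. The three factors of each term are differentiable at $(\sigma_i,\dots,\sigma_i,p_i)$ as functions of $(s_1,\dots,s_{k+1},p)$, and the outer two vanish there as before. ∎

Part (a) contains [9, Thm. 3] as printed. Part (b) gives [9, Rem. 1] with one correction. In the parametric and tangential statements of [9], the generators of $\mathcal W_{\mathrm N}$ and $\mathcal W_{\mathrm H}$ begin with $\mathcal K^{-1}$, whereas [9, Thm. 1] and (9) have $\mathcal K^{-\top}$. Appendix B shows that the derivative conditions can fail without the transpose.

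### 4.2 Frequency-dependent input and output matrices

Input and output delays lead to functions $B(s)$ and $C(s)$. In (2), one then uses $R(s_j)B(s_j)$ and $C(s_{k+1})$, with $F_{\mathrm L}(s)=C(s)R(s)B(s)$. In (7), one uses $B(\sigma)$ and $C(\mu)$.

The error (8) becomes $C(s)\Delta(s)g(s)$, where $g(s)=B(s)$ for $k=0$ and $g(s)=Tv^{\otimes k}$ otherwise. Since $g(\sigma)=\mathcal K(\sigma)v_T$ and $C(\mu)=w^\top\mathcal K(\mu)$, it still vanishes at $\sigma$ and $\mu$ by (6). So Theorems 1 and 3(a) remain valid. If $B$ and $C$ are differentiable at the interpolation point, then so are $h_j$ and $g_j$, with the same values there as before. In that case Theorems 2 and 3(b) remain valid too.

## 5 Conclusions

The six conditions of [9, Thm. 1] are the two zeros of the single expression (8), read for the three kinds of coefficients. This proves the theorem under weaker hypotheses. Symmetry and the nonlinear left vectors are used in the SISO case only for derivatives, where they give each term of the error a second vanishing factor. As in [9], the results concern the leading transfer functions (2), and invertibility of the reduced linear part at the interpolation points is assumed.

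## Appendix A. Tangential interpolation for several inputs and outputs

Let the system have $m$ inputs and $q$ outputs. Split $N_\eta=[N_{\eta,1},\dots,N_{\eta,m}]$ into blocks of size $n\times n^\eta$, and treat each block as a coefficient of degree $\eta$, reduced by (3). Formulas (2)–(6) are unchanged, and $F_{\mathrm N}^{(\eta)}=[F_{N_{\eta,1}},\dots,F_{N_{\eta,m}}]$. Read block by block, the following statement gives the nine conditions of [9, Lem. 2], with the transpose restored and all left points equal to the right points.

**Lemma 1.** *Let $\mathcal K$ and $\widehat{\mathcal K}$ be invertible at $\sigma$, and let $b\in\mathbb C^m$, $c\in\mathbb C^q$. Form (7) and (9) with $\mu=\sigma$ and with $Bb$, $c^\top C$ in place of $B$, $C$. Let $T$ be a symmetric coefficient of degree $k\ge1$, and assume $v,v_T\in\operatorname{range}(V)$ and $w,w_T\in\operatorname{range}(W)$. Then, with all frequencies equal to $\sigma$,*

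$$
\begin{aligned}
(F_{\mathrm L}-\widehat F_{\mathrm L})\,b&=0,& c^\top(F_{\mathrm L}-\widehat F_{\mathrm L})&=0,\\
(F_T-\widehat F_T)\,b^{\otimes k}&=0,& c^\top(F_T-\widehat F_T)\big(I_m\otimes b^{\otimes(k-1)}\big)&=0 .
\end{aligned}
$$

*If $\mathcal K$ is differentiable at $\sigma$, then all first derivatives of $c^\top(F_{\mathrm L}-\widehat F_{\mathrm L})b$ and $c^\top(F_T-\widehat F_T)b^{\otimes k}$ also vanish there.*

*Proof.* We omit the argument $\sigma$. By (6), $\Delta Bb=\Delta\mathcal Kv=0$ and $c^\top C\Delta=w^\top\mathcal K\Delta=0$. Since $F_{\mathrm L}-\widehat F_{\mathrm L}=C\Delta B$, this proves the first line. It also gives $\widetilde RBb=v$ and $c^\top C\widetilde R=w^\top$. By (2), (5), symmetry, (9), and (6),

$$
\begin{aligned}
(F_T-\widehat F_T)\,b^{\otimes k}&=C\Delta\mathcal Kv_T=0,\\
c^\top(F_T-\widehat F_T)\big(I_m\otimes b^{\otimes(k-1)}\big)&=w^\top T\big(\Delta B\otimes v^{\otimes(k-1)}\big)=w_T^\top\mathcal K\Delta B=0 .
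\end{aligned}
$$

The last assertion is Theorem 2 for the SISO system with input matrix $Bb$, output matrix $c^\top C$, and the single nonlinear coefficient $T$. ∎

## Appendix B. The transpose in the left vectors

Take $n=3$, $d=2$, $H_2=0$, $\sigma=\mu=0$, and

$$
\mathcal K(s)=(1+s)I_3-e_2e_3^\top+s\,e_3e_1^\top,\qquad B=C^\top=e_1,\qquad N_1=e_1e_2^\top+e_2e_1^\top .
$$

Then $R(0)=I_3+e_2e_3^\top$, so $v=w=e_1$ and $v_{N_1}=e_2$. Formula (9) gives $w_{N_1}=e_2+e_3$. Without the transpose, one gets $R(0)N_1^\top w=e_2$ instead, which permits $V=W=[e_1,e_2]$. For this choice, $\widehat{\mathcal K}(s)=(1+s)I_2$ and

$$
F_{\mathrm N}^{(1)}(s_1,s_2)=\frac{-s_1}{(1+s_1)^3(1+s_2)},\qquad \widehat F_{\mathrm N}^{(1)}(s_1,s_2)=0 .
$$

The values agree at $(0,0)$, as Theorem 1 requires, but the derivatives in $s_1$ are $-1$ and $0$.

If the term $s\,e_3e_1^\top$ is replaced by $p\,e_3e_1^\top$, the same spaces arise at $p=0$. Then $F_{\mathrm N}^{(1)}(0,0,p)=-p$ and $\widehat F_{\mathrm N}^{(1)}=0$, so the parameter derivatives differ as well.
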